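# SHARP ERROR PROPAGATION BOUNDS FOR THE ABS CLASS WITH ERRORS IN THE UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galantai's error bound for the ABS class is extended to errors committed at every step, both in the iterates and in the matrix update. The new bound holds if no division by zero occurs and the total update error is below an explicit threshold. For every coefficient matrix it is attained by suitable methods, including Huang's. For the methods with $z_k=w_k$, started from zero, a backward error bound in floating point arithmetic is also given. It shows that a reprojected form of Huang's method is backward stable when the matrix is not too ill conditioned.

*Key words and phrases:* ABS methods, backward error analysis, oblique projector, Huang's method.

## 1. Introduction

This note concerns the effect of errors on the ABS methods of Abaffy *et al.* (1984) for the nonsingular system

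$$A^Tx=b\qquad(A\in R^{n\times n},\ n\ge2),\tag{1.1}$$

whose solution is denoted by $x^*$. A method is specified by three $n\times n$ matrices $V,Z,W$ with columns $v_k,z_k,w_k$, where $V$ is nonsingular. Put $C=AV$ and $c_k=Av_k$. From any $x_0$ and from $H_1=I$ the method proceeds as follows.

For $k=1,\dots,n$

$$p_k=H_k^Tz_k,\qquad a_k=\frac{v_k^T(A^Tx_{k-1}-b)}{c_k^Tp_k},\qquad x_k=x_{k-1}-a_kp_k\tag{1.2}$$

$$H_{k+1}=H_k-\frac{H_kc_kw_k^TH_k}{w_k^TH_kc_k}\tag{1.3}$$

end for.

If no denominator vanishes, then $x_n=x^*$. Every conjugate direction method of Stewart (1973) arises in this way, even under the restriction $Z=W$. The method of Huang (1975) has $V=I$, $Z=W=A$, and the implicit LU method has $V=Z=W=I$. General accounts are Abaffy and Spedicato (1989), Spedicato *et al.* (2001) and Galantai (2004).

Building on Broyden (1974, 1985), Galantai (1991, Theorems 2.2 and 2.4) proved that errors of total size $\epsilon$ in the iterates change $x_n$ by at most $k(A)k(V)\epsilon$, where $k(\cdot)$ is the condition number. That theorem requires the update (1.3) to be exact. For the update he estimated the effect of a single rank preserving error, and remarked that its nonlinearity makes a cumulative bound unlikely. Huang's update was studied by Broyden (1991). A rounding error analysis of the Gauss–Huard algorithm, which is closely related to the implicit LU method, is due to Dekker *et al.* (1997). We know of no earlier bound on $x_n$ for the whole class that admits errors in all the updates.

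We give such a bound here. Norms are Euclidean or spectral unless marked otherwise. Let $E_k$ be the diagonal matrix with $k$ ones followed by zeros, and for nonsingular $M$ set

$$\omega(M)=\max_{1\le k<n}\|ME_kM^{-1}\|.$$

This number is at most $\frac12(k(M)+1/k(M))$. Let the errors in the updates have total size $\psi$, and define acute or right angles $\theta,\phi$ by $\sin\theta=1/\omega(AV)$ and $\sin\phi=\omega(W)\psi$. If $Z=W$ is nonsingular, $\phi<\theta$, and no division by zero occurs, then the perturbed result satisfies

$$\|x_n'-x^*\|\le\frac{\epsilon+\|x_0-x^*\|\sin\phi}{\sin(\theta-\phi)}.\tag{1.4}$$

For $Z\ne W$ one more term is needed (Theorem 2.1). For every $A$ and $V$, (1.4) is the exact worst case over the methods with a given value of $\omega(W)$ (Theorem 2.3). In particular, Huang's method amplifies small update errors by $\omega(A)^2$, which can be as large as $k(A)^2/4$. We also obtain a cumulative bound for the matrices $H_k$ (Theorem 2.2). Section 3 carries the argument over to floating point arithmetic for $Z=W$ and $x_0=0$.

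## 2. Backward error analysis of the complete algorithm

We consider the process $x_0'=x_0$, $H_1'=I$,

$$p_k'=H_k'^Tz_k,\qquad a_k'=\frac{c_k^T(x_{k-1}'-x^*)}{c_k^Tp_k'},\qquad x_k'=x_{k-1}'-a_k'p_k'+\epsilon_k,\tag{2.1}$$

$$H_{k+1}'=H_k'-\frac{H_k'c_kw_k^TH_k'}{w_k^TH_k'c_k}+\Psi_k,\tag{2.2}$$

with arbitrary error vectors $\epsilon_k$ and error matrices $\Psi_k$. Since $H'_{n+1}$ is never used, we take $\Psi_n=0$. Put

$$\epsilon=\sum_{k=1}^n\|\epsilon_k\|,\qquad\psi=\sum_{k=1}^{n-1}\|\Psi_k\|.$$

A step is called *defined* if its denominators are nonzero. The matrix $W$ is assumed nonsingular, as it is whenever (1.3) is defined for all $k$. The parameters are those actually used, so they may be chosen during the run. Galantai's extended model is the case $\psi=0$.

Two families of projectors govern the errors:

$$Q_k=C^{-T}E_kC^T,\qquad S_k=W(I-E_k)W^{-1}.$$

The first is Galantai's $Q_{n,k+1}$. We have $c_j^TQ_k=c_j^T$ and $S_kw_j=0$ for $j\le k$, while $c_j^TQ_k=0$ and $S_kw_j=w_j$ for $j>k$. We write $R(M)$ and $N(M)$ for range and nullspace, and $M^{|k}$ for the first $k$ columns of $M$.

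We need two classical facts. First, if $Q\ne0,I$ is a projector and $\vartheta$ is the minimal angle between $R(Q)$ and $N(Q)$, then $\|Q\|=\|I-Q\|=1/\sin\vartheta$ (see Szyld (2006)). Hence

$$\|Q_k\|=\|I-Q_k\|\le\omega(C),\qquad\|S_k\|=\|I-S_k\|\le\omega(W)\qquad(1\le k<n).$$

Second, by Wielandt's inequality, $M$ maps orthogonal lines to lines whose angle has sine at least $2k(M)/(1+k(M)^2)$ (see Horn and Johnson (2013), and Demmel (1983) for the application to projectors). Hence

$$\omega(M)\le\tfrac12\bigl(k(M)+1/k(M)\bigr).\tag{2.3}$$

Scaling the columns of $M$ does not change $\omega(M)$, and $\omega(M)=1$ exactly when $M^TM$ is diagonal.

LEMMA 2.1. *Let $0\le\phi<\theta\le\pi/2$, and let $Q$ be a projector with $\|Q\|\le1/\sin\theta$. Then for every vector $f$,*

$$\sin(\theta-\phi)\|Qf\|+\sin\phi\,\|(I-Q)f\|\le\|f\|.$$

PROOF. The cases $Q=0$ and $Q=I$ are trivial. Otherwise put $\alpha=\|Qf\|$ and $\beta=\|(I-Q)f\|$. The minimal angle between $R(Q)$ and $N(Q)$ is at least $\theta$, so

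$$\|f\|^2\ge\alpha^2+\beta^2-2\alpha\beta\cos\theta=(\alpha-\beta\cos\theta)^2+(\beta\sin\theta)^2.$$

The inner product of $(\alpha-\beta\cos\theta,\ \beta\sin\theta)$ with the unit vector $(\sin(\theta-\phi),\ \cos(\theta-\phi))$ is $\alpha\sin(\theta-\phi)+\beta\sin\phi$. The Cauchy–Schwarz inequality completes the proof. ∎

In exact arithmetic the vectors $x_k+H_{k+1}^Tg$ are the solutions of the first $k$ scaled equations. We follow one such vector backwards through the perturbed process. Backward recursions are a standard tool for first order error analysis (see Linnainmaa (1976)). Here they give identities with no remainder.

LEMMA 2.2. *Suppose that the first $m$ steps of (2.1) and (2.2) are defined. Choose any $g_m$, and for $k=m,\dots,1$ put*

$$g_{k-1}=g_k-t_kw_k-a_k'z_k,\qquad t_k=\frac{g_k^TH_k'c_k}{w_k^TH_k'c_k}.$$

*Let $y_k=x_k'+H_{k+1}'^Tg_k$ and $f_k=\epsilon_k+\Psi_k^Tg_k$. Then $y_0=x_0+g_0$, and*

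$$y_k=y_{k-1}+f_k,\qquad c_k^T(y_{k-1}-x^*)=0\qquad(1\le k\le m).\tag{2.4}$$

*Consequently*

$$c_j^T(y_0-x^*)=-c_j^T\sum_{k=1}^m(I-Q_k)f_k\qquad(1\le j\le m).\tag{2.5}$$

PROOF. Transposing (2.2) gives $H_{k+1}'^Tg_k=H_k'^T(g_k-t_kw_k)+\Psi_k^Tg_k$. Adding the formula for $x_k'$ gives the first relation in (2.4). Next,

$$y_{k-1}-x^*=(x_{k-1}'-a_k'p_k'-x^*)+H_k'^T(g_k-t_kw_k).$$

Both terms are orthogonal to $c_k$, by the definitions of $a_k'$ and $t_k$. Finally, (2.4) yields $c_j^T(y_0-x^*)=-\sum_{k<j}c_j^Tf_k$, which is (2.5). ∎

Now suppose that all $n$ steps are defined, and take $m=n$, $g_n=0$. Then $y_n=x_n'$. As $C$ is nonsingular, (2.4) and (2.5) give

$$g_0=x^*-x_0-\sum_{k=1}^n(I-Q_k)f_k,\qquad x_n'-x^*=\sum_{k=1}^nQ_kf_k.\tag{2.6}$$

It remains to control the vectors $g_k$ that occur in $f_k$. Let $z_j^\perp$ be the component of $z_j$ orthogonal to $w_j$, and put

$$\zeta=\sum_{j=1}^n|a_j'|\,\|z_j^\perp\|.$$

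This quantity can be computed during the run, and it vanishes if $Z=W$. Since $g_n=0$,

$$g_k-S_kg_0=\sum_{j>k}(I-S_k)(g_{j-1}-g_j)-\sum_{j\le k}S_k(g_{j-1}-g_j).$$

The difference $g_{j-1}-g_j$ equals $-a_j'z_j^\perp$ plus a multiple of $w_j$, and that multiple is annihilated in both sums. Therefore

$$\|g_k-S_kg_0\|\le\omega(W)\zeta\qquad(1\le k<n).\tag{2.7}$$

Assume that $\omega(C)\omega(W)\psi<1$, and define $0\le\phi<\theta\le\pi/2$ by

$$\sin\theta=1/\omega(C),\qquad\sin\phi=\omega(W)\psi.\tag{2.8}$$

By (2.7) and the first identity in (2.6),

$$\sum_k\|f_k\|\le\epsilon+\sin\phi\,(\|g_0\|+\zeta)\le\epsilon+\sin\phi\Bigl(\|x_0-x^*\|+\zeta+\sum_k\|(I-Q_k)f_k\|\Bigr).$$

We bound the left side from below by Lemma 2.1. The terms containing $I-Q_k$ cancel, leaving

$$\sin(\theta-\phi)\sum_k\|Q_kf_k\|\le\epsilon+(\|x_0-x^*\|+\zeta)\sin\phi.$$

The second identity in (2.6) and the inequality $\sin(\theta-\phi)\ge\sin\theta-\sin\phi$ now give the main result.

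THEOREM 2.1. *Let $A,V,W$ be nonsingular, let all steps of (2.1) and (2.2) be defined, and let $\omega(AV)\omega(W)\psi<1$. Then, with the angles (2.8),*

$$\|x_n'-x^*\|\le\frac{\epsilon+(\|x_0-x^*\|+\zeta)\sin\phi}{\sin(\theta-\phi)}.\tag{2.9}$$

*In particular,*

$$\|x_n'-x^*\|\le\omega(AV)\,\frac{\epsilon+\omega(W)\psi\,(\|x_0-x^*\|+\zeta)}{1-\omega(AV)\omega(W)\psi}.$$

For $\psi=0$ the bound is $\omega(AV)\epsilon\le k(A)k(V)\epsilon$, so Galantai's theorems are included. This special case already follows from his error formula and (2.3). What is new is the case $\psi>0$.

The term $\zeta$ cannot be omitted. Take $n=2$, $A=V=W=I$, $x_0=0$, $x^*=(0,1)^T$, $z_1=(1,0)^T$, $z_2=(\lambda,1)^T$, and let $\Psi_1=\operatorname{diag}(\psi,0)$ be the only error. Then $\|x_2'-x^*\|=|\lambda|\psi$ for every $\lambda$.

Next we estimate the update itself. Call $W$ *admissible* if the exact recursion (1.3) is defined for all $k$. This holds if and only if all leading principal minors of $W^TC$ are nonzero, and then

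$$I-H_{m+1}^T=T_m:=W^{|m}\bigl((C^{|m})^TW^{|m}\bigr)^{-1}(C^{|m})^T\tag{2.10}$$

(Egervary (1960), Abaffy and Spedicato (1989)). Thus $T_m$ is the projector onto $R(W^{|m})$ along $R^\perp(C^{|m})$. Its norm is at most $\rho=\max_{1\le k\le n}\|H_k\|$.

THEOREM 2.2. *Let $W$ be admissible and let $\nu=\rho\,\omega(AV)\omega(W)\psi<1$. Then no denominator in (2.2) vanishes, and*

$$\|H_k'-H_k\|\le\frac{(1+\rho)\nu}{1-\nu}\qquad(1\le k\le n).$$

PROOF. The matrices $H_k'$ do not depend on $b$, $x_0$, $Z$ or the $\epsilon_k$. We may therefore use Lemma 2.2 with $b=x_0=\epsilon_k=0$ and $Z=W$. Then $a_k'=0$, $y_k=H_{k+1}'^Tg_k$, $f_k=\Psi_k^Tg_k$, and $g_{k-1}-g_k$ is a multiple of $w_k$. By (2.10), the relations (2.5) imply

$$T_mg_0=-\sum_{k\le m}T_m(I-Q_k)f_k.\tag{2.11}$$

Suppose that the first zero denominator occurs at step $m$. Apply the lemma to the first $m-1$ steps with $g_{m-1}=w_m$. Then $c_m^Ty_{m-1}=w_m^TH_m'c_m=0$, so (2.5) holds for $j=m$ as well, and (2.11) is valid with $f_m=0$. The vector $g_0$ is a combination of $w_1,\dots,w_m$ in which $w_m$ has coefficient one. Hence $T_mg_0=g_0\ne0$ and $g_k=S_kg_0$ for $k<m$. Now (2.11) gives $\|g_0\|\le\nu\|g_0\|$, a contradiction.

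For the estimate, let $1\le m<n$ and let $g_m=g$ be a unit vector. Then $g_0-g\in R(W^{|m})$ and $g_k=g+S_k(g_0-g)$. With $F=\sum_{k\le m}\|f_k\|$, (2.11) gives

$$\|g_0-g\|=\|T_m(g_0-g)\|\le\rho+\rho\,\omega(C)F.$$

It follows that $F\le\psi(1+\rho\,\omega(W))+\nu F$. Moreover, $H_{m+1}^Tg=(I-T_m)g_0$, so

$$(H_{m+1}'-H_{m+1})^Tg=T_mg_0+\sum_{k\le m}f_k=\sum_{k\le m}\bigl(I-T_m(I-Q_k)\bigr)f_k.$$

The matrix $T_m(I-Q_k)$ is obtained from (2.10) by inserting $\operatorname{diag}(0_k,I_{m-k})$ before the last factor. It is therefore a projector, and its complement has norm at most $\rho\,\omega(C)$. The last sum thus has norm at most $\rho\,\omega(C)F\le(1+\rho)\nu/(1-\nu)$. ∎

We now show that (2.9) cannot be improved for any coefficient matrix.

THEOREM 2.3. *Let $A,V$ be nonsingular. Let $\omega_0\ge1$ and $\epsilon,\psi,r\ge0$ satisfy $\omega(AV)\omega_0\psi<1$. Then there exist an admissible $W$ with $\omega(W)=\omega_0$, a vector $x_0$ with $\|x_0-x^*\|=r$, and errors of total sizes $\epsilon,\psi$, such that the process with $Z=W$ is defined and equality holds in (2.9). If $\omega_0=\omega(AV)$, one may take $W=AV$.*

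PROOF. Fix $k<n$ with $\|Q_k\|=\omega(C)$. Choose unit vectors $\xi\in R(Q_k)$ and $\eta\in N(Q_k)=R^\perp(C^{|k})$ with $\xi^T\eta=-\cos\theta$. We first find a matrix $W=CR$, with $R$ nonsingular upper triangular, such that

$$\omega(W)=\|S_k\eta\|=\omega_0.\tag{2.12}$$

If $\omega_0=\omega(C)$, take $W=C$. Then $S_k=(I-Q_k)^T$. The unit vector $(\xi\cos\theta+\eta)/\sin\theta$ has inner product $1/\sin\theta$ with $S_k\eta$, which proves (2.12).

In general, let $q_1,\dots,q_n$ be the Gram–Schmidt orthonormalization of the columns of $C$, and put

$$W=(I+\tau q_k\eta^T)[q_1,\dots,q_n],\qquad\tau=\sqrt{\omega_0^2-1}.$$

This matrix has the form $CR$, because $\eta\perp q_1,\dots,q_k$. Let $\Pi_j$ be the orthogonal projector onto $R^\perp(C^{|j})$. Then $S_j=(I+\tau q_k\eta^T)\Pi_j(I-\tau q_k\eta^T)$. This equals $\Pi_j$ for $j<k$, and $\Pi_j+\tau q_k\eta^T\Pi_j$ for $j\ge k$. In the latter case $q_k\perp R(\Pi_j)$, so $\|S_j\|^2\le1+\tau^2$. Since $S_k\eta=\eta+\tau q_k$, (2.12) follows.

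Any such $W$ is admissible, and its $H_j$ are orthogonal projectors by (2.10). Hence $\rho=1$, and by Theorem 2.2 the process is defined for all errors of the prescribed sizes. The vector

$$f=\frac{\xi\cos\phi+\eta\cos(\theta-\phi)}{\sin\theta}$$

has norm one. Take $x_0=x^*+r\eta$, $\epsilon_k=\epsilon f$ and $\Psi_k=-\psi(S_k\eta)f^T/\omega_0$, with all other errors zero. Then $f_k=Lf$ for some scalar $L$. By (2.6) and (2.7),

$$g_0=-\Bigl(r+L\frac{\cos(\theta-\phi)}{\sin\theta}\Bigr)\eta,\qquad g_k=S_kg_0.$$

Substitution in $f_k=\epsilon_k+\Psi_k^Tg_k$ gives

$$L=\epsilon+\Bigl(r+L\frac{\cos(\theta-\phi)}{\sin\theta}\Bigr)\sin\phi.$$

Since $\sin\theta-\sin\phi\cos(\theta-\phi)=\cos\phi\sin(\theta-\phi)$, we obtain

$$x_n'-x^*=LQ_kf=\frac{L\cos\phi}{\sin\theta}\,\xi=\frac{\epsilon+r\sin\phi}{\sin(\theta-\phi)}\,\xi.\qquad∎$$

If $r>0$, this error tends to infinity as $\omega(AV)\omega_0\psi\to1$. The threshold in Theorem 2.1 is therefore best possible as well.

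The analysis also extends Broyden's notion of an optimal method. Let $Z=W$ be admissible. By (2.6) and (2.7), the first order effect of $\Psi_k$ on the result is $Q_k\Psi_k^TS_k(x^*-x_0)$. Its largest norm for $\|\Psi_k\|=\|x^*-x_0\|=1$ is $\|Q_k\|\,\|S_k\|\ge1$. This factor equals one for all $k<n$ if and only if both $V^TA^TAV$ and $W^TW$ are diagonal. The first condition is that of Broyden (1985) and Galantai (1991). The second appears only when the update is perturbed.

The second condition can be met without changing the exact iterates. Let $P$ be the direction matrix of a conjugate direction method, so that $C^TP$ is nonsingular lower triangular. Take $Z=W=PR$ with $R$ nonsingular upper triangular. By (2.10), $H_k^Tw_k=r_{kk}p_k$, and $R$ can be chosen to make $W$ orthogonal.

## 3. Backward error analysis in floating point arithmetic

We use the standard model with unit roundoff $u$ and no underflow or overflow (Higham (2002), Chapters 2 and 3). Put $\gamma_j=ju/(1-ju)$, and recall that $\gamma_i+\gamma_j+\gamma_i\gamma_j\le\gamma_{i+j}$. We assume $12n^2u<1$.

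The data are those of the scaled system $C^Tx=h$, with solution $x^*$. For $V=I$ this is (1.1). For other $V$, errors made in forming $AV$ and $V^Tb$ are not counted. We take $Z=W$ and $x_0=0$. From now on all iterates are computed quantities:

$$\begin{aligned}
&s_k=fl(H_kc_k),\qquad p_k=fl(H_k^Tw_k),\qquad d_k=fl(w_k^Ts_k),\\
&a_k=fl\bigl((c_k^Tx_{k-1}-h_k)/d_k\bigr),\qquad x_k=fl(x_{k-1}-a_kp_k),\\
&H_{k+1}=fl(H_k-s_kp_k^T/d_k).
\end{aligned}\tag{3.1}$$

Assume that $W$ is nonsingular and that all $d_k\ne0$. Put $\hat\rho=\max_{k\le n}\|H_k\|_F$ and $X=\max_k\|x_k\|$. The local errors satisfy

$$\begin{aligned}
s_k&=H_kc_k+\sigma_k,&\|\sigma_k\|&\le\gamma_n\hat\rho\|c_k\|,\\
p_k&=H_k^Tw_k+\pi_k,&\|\pi_k\|&\le\gamma_n\hat\rho\|w_k\|,\\
d_k&=w_k^TH_kc_k+\delta_k,&|\delta_k|&\le\gamma_{2n}\hat\rho\|w_k\|\|c_k\|,\\
a_kd_k&=c_k^Tx_{k-1}-h_k+\tau_k,&|\tau_k|&\le\gamma_{n+2}\|c_k\|X+\gamma_2|h_k|,\\
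x_k&=x_{k-1}-a_kp_k+\epsilon_k,&\|\epsilon_k\|&\le\gamma_3X,\\
H_{k+1}&=H_k-s_kp_k^T/d_k+\Psi_k,&\|\Psi_k\|&\le\gamma_5\hat\rho,
\end{aligned}$$

where again we may take $\Psi_n=0$. The first four lines follow from the usual bound for inner products. For the last two, consider one entry $\beta=fl(\alpha-t)$, where the correction $t$ was computed with $j$ roundings ($j=1$ or $2$). Then $|t|\le|\alpha|+(1+u)|\beta|$, and the local error is at most $u|\beta|+\gamma_j|t|$. Since $u+(2+u)\gamma_j\le\gamma_{2j+1}$, the stated bounds follow.

As in Lemma 2.2, put $g_n=0$ and

$$t_k=a_k+s_k^Tg_k/d_k,\qquad g_{k-1}=g_k-t_kw_k,\qquad y_k=x_k+H_{k+1}^Tg_k.$$

Substituting the six relations above, we find

$$y_k-y_{k-1}=\epsilon_k+\Psi_k^Tg_k-t_k\pi_k,\qquad c_k^Ty_{k-1}-h_k=-\tau_k-\sigma_k^Tg_k+t_k\delta_k.\tag{3.2}$$

Let $F=\sum_k\|y_k-y_{k-1}\|$ and $Y=\|x_n\|+F$. Since $y_n=x_n$, we have $\|y_k\|\le Y$ for all $k$. Also $g_0=y_0$ and $g_k=S_kg_0$. Therefore

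$$\|g_k\|\le\omega(W)Y,\qquad|t_k|\,\|w_k\|\le2\omega(W)Y,\qquad X\le2\hat\rho\,\omega(W)Y.$$

The two identities in (3.2) now give

$$F\le\gamma_{2n^2+11n}\,\hat\rho\,\omega(W)Y,\qquad|c_k^Ty_{k-1}-h_k|\le\gamma_{7n+4}\,\hat\rho\,\omega(W)\|c_k\|Y+\gamma_2|h_k|.$$

Put $\mu=\gamma_{12n^2}\,\hat\rho\,\omega(W)$. Since $2n^2+18n+4\le12n^2$ and $\|x_n-y_{k-1}\|\le F$, we get

$$F\le\mu Y,\qquad|c_k^Tx_n-h_k|\le\mu\|c_k\|Y+\gamma_2|h_k|.$$

If $\mu\le1/2$, then $Y\le2\|x_n\|$, and (3.3) below follows. If $\mu>1/2$, then (3.3) is trivial.

THEOREM 3.1. *Let $C$ and $W$ be nonsingular, let $12n^2u<1$, and let (3.1) run from $x_0=0$ with all $d_k\ne0$. Then, with $\mu=\gamma_{12n^2}\,\hat\rho\,\omega(W)$,*

$$|c_k^Tx_n-h_k|\le2\mu\bigl(\|c_k\|\|x_n\|+|h_k|\bigr)\qquad(1\le k\le n).\tag{3.3}$$

*Consequently $\|x_n-x^*\|\le2\sqrt n\,\mu\,k(C)\,(\|x_n\|+\|x^*\|)$.*

The last inequality uses $|h_k|\le\|c_k\|\|x^*\|$ and $\|C\|_F\le\sqrt n\|C\|$. Inequality (3.3) says that $x_n$ solves exactly a system in which each $c_k$ and $h_k$ has a relative perturbation of at most $2\mu$. Neither $k(C)$ nor the size of the pivots $d_k$ occurs explicitly in $\mu$. For the implicit LU method and its pivoted forms, $W$ is a permutation matrix, so only the growth factor $\hat\rho$ remains.

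For Huang's method $\omega(W)=\omega(A)$, and the resulting loss of accuracy is real. Take IEEE double precision, $\delta=2^{-28}$, and

$$A=\begin{bmatrix}1&1\\ \delta&-\delta\end{bmatrix},\qquad b=\begin{bmatrix}\delta\\-\delta\end{bmatrix},\qquad x^*=\begin{bmatrix}0\\1\end{bmatrix}.$$

With $C=W=A$, (3.1) gives $d_1=1$, $x_1=(\delta,\delta^2)^T$, $s_2=p_2=(\delta^2,-2\delta)^T$ and $d_2=3\delta^2$. Up to rounding, $x_2=(\delta/3,\,4/3)^T$. The error is about $1/3$, although $u\,k(A)=2^{-25}$.

Finally we consider the choice $w_k=s_k$, which gives Huang's iterates in exact arithmetic. It applies the reprojection idea of the modified Huang method, whose good accuracy was observed by Spedicato and Vespucci (1993). The usual modified method has a different update formula and is not covered here.

THEOREM 3.2. *Let $C$ be nonsingular with $25n^4u\,k(C)\le1$, and run (3.1) from $x_0=0$ with $w_k=s_k$. Then no $d_k$ vanishes, and*

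$$|c_k^Tx_n-h_k|\le33\,n^{5/2}u\,\bigl(\|c_k\|\|x_n\|+|h_k|\bigr)\qquad(1\le k\le n).$$

PROOF. We bound $\hat\rho$ and $\omega(W)$, the latter by the argument of Björck (1967) for the modified Gram–Schmidt process. Write $\gamma=\gamma_{3n^2}$. The hypothesis gives $\gamma\le0.031$ and $8n^2\gamma\,k(C)\le1$.

As long as $s_k\ne0$, put $q_k=s_k/\|s_k\|$. The number $d_k$ lies between $(1-u)^n\|s_k\|^2$ and $(1+u)^n\|s_k\|^2$. Counting the roundings in $p_k$, $d_k$ and the update, we obtain

$$H_{k+1}=(I-q_kq_k^T)H_k+\Delta_k,\qquad|\Delta_k|\le u|H_k|+\gamma_{2n+3}|q_k||q_k|^T|H_k|,$$

where the inequality is entrywise. Thus $\|\Delta_k\|_F\le\gamma_{2n+4}\|H_k\|_F$. Let $M_1=I$ and $M_{k+1}=(I-q_kq_k^T)M_k$. By induction,

$$\|H_k-M_k\|_F\le\sqrt n\,\gamma_{(k-1)(2n+4)}.$$

Since $(n-1)(2n+4)+n\le3n^2$, it follows that

$$\|H_k\|_F\le\sqrt n\,(1+\gamma),\qquad s_k=M_kc_k+\xi_k,\qquad\|\xi_k\|\le\sqrt n\,\gamma\|c_k\|.$$

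The matrix $\Xi$ formed by the $\xi_k$ obtained so far satisfies $\|\Xi\|_F\le n\gamma\|C\|\le1/(2\|C^{-1}\|)$.

Put $r_{jk}=q_j^TM_jc_k$ for $j<k$, and $r_{kk}=\|s_k\|$. Then

$$c_k+\xi_k=s_k+\sum_{j<k}r_{jk}q_j.$$

If $s_k$ were the first of these vectors to vanish, then $c_1+\xi_1,\dots,c_k+\xi_k$ would be linearly dependent, contrary to the bound on $\Xi$. So the process is defined, and $C+\Xi=\hat WR$ with $\hat W=[q_1,\dots,q_n]$ and $R=[r_{jk}]$ upper triangular. In particular,

$$\|R^{-1}\|=\|(C+\Xi)^{-1}\hat W\|\le2\sqrt n\,\|C^{-1}\|.$$

Let $U$ be the strictly upper triangular part of $\hat W^T\hat W$. For $j<k$ we have

$$M_{j+1}c_k+\xi_k=\sum_{j<i\le k}r_{ik}q_i,\qquad q_j^TM_{j+1}=0.$$

Hence $(UR)_{jk}=q_j^T\xi_k$ for $j<k$, and the other entries of $UR$ are zero. Therefore

$$\|U\|\le\sqrt n\,\|\Xi\|_F\|R^{-1}\|\le2n^2\gamma\,k(C)\le1/4.$$

The eigenvalues of $\hat W^T\hat W=I+U+U^T$ thus lie in $[1/2,3/2]$. By (2.3), $\omega(W)=\omega(\hat W)\le2/\sqrt3$. Together with $\hat\rho\le1.031\sqrt n$ and $\gamma_{12n^2}\le12n^2u/0.88$, this gives $2\mu\le33n^{5/2}u$. Theorem 3.1 completes the proof. ∎
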